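# When Can Data Cleaning Replace a Robust Loss? Sharp Noise Thresholds for Black-Box Alignment with Noisy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy preference labels are handled either by changing the training loss or by cleaning the data and keeping the standard trainer. We determine when the second approach can match the first. Preferences follow a Bradley–Terry model from an arbitrary finite reward class $\mathcal R$ with margins at most $M$, and labels are flipped at a known rate $\eta$. The trainer is a black box that minimizes the weighted logistic loss over $\mathcal R$.

We find an explicit threshold $\eta_{\rm rec}(M)$, which tends to $1/4$ as $M\to0$. Below it, repeated reweighting of $n$ samples converges geometrically, for every class and initialization, to an error of order $\log|\mathcal R|/n$. Above it, every method that filters, reweights, relabels or synthesizes data has constant ranking error on some class, unless it uses $|\mathcal R|^{\Omega(1)}$ samples or trainer calls. Above a second sharp threshold, also below $1/4$, such methods cannot beat chance in the worst case. One minimization of the Unbiased Reward Model (URM) loss succeeds at every $\eta<1/2$.

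The thresholds disappear if the trainer may shrink rewards. However, every black-box method built on convex losses needs $M^{\Omega(1)}$ samples or calls in the worst case, while the URM guarantee does not depend on $M$.

## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) and Direct Preference Optimization (DPO) both fit a logistic loss to pairwise comparisons (Ouyang et al., 2022; Rafailov et al., 2023). Mislabeled comparisons bias this fit. Wang et al. (2026), who cite noise rates of 20% to 40% in practice, remove the bias by changing the objective. Their URM loss and its DPO counterpart, UDPO, invert the distortion that label flips cause in the reward margin.

The main alternative leaves the trainer unchanged and cleans its input. One drops or downweights suspicious pairs, smooths or replaces labels, and retrains. The two approaches are usually compared experimentally. We ask whether a new loss is ever necessary, or whether enough rounds of cleaning can always take its place.

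For black-box trainers, the answer depends on the slope of the distortion that URM inverts. Cleaning works for every reward class when this slope exceeds one half at all admissible margins. It fails for some class when the slope falls below one half. Table 1 gives the resulting noise rates.

| Margin bound $M$ | $\to0$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Recovery threshold $\eta_{\rm rec}$ | 25% | 20.6% | 11.2% | 4.7% | 0.7% |
| Chance threshold $\eta_{\rm ch}$ | 25% | 24.0% | 21.5% | 18.5% | 13.2% |
| Limit for the URM loss | 50% | 50% | 50% | 50% | 50% |

*Table 1. Noise thresholds in the worst case over reward classes, computed from Equations (2) and (4).*

The contributions are the following.

- Below $\eta_{\rm rec}$, we prove that reweighting converges globally, with no convexity or other structure in the class (Theorem 4.2).
- Above $\eta_{\rm rec}$, we prove a matching lower bound against all black-box cleaning methods. It holds for every fixed smooth loss that is consistent on clean data (Theorem 4.3).
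- For the logistic trainer, we locate the noise rate at which cleaning can no longer beat chance (Theorem 4.4).
- We show that shrinking rewards removes the thresholds at a cost polynomial in $M$, and that no choice of convex losses avoids a polynomial cost (Proposition 4.7 and Theorem 4.8).

The lower bounds need no complexity assumption. They concern worst-case classes accessed through a trainer, and do not assert failure on a particular architecture.

## 2 Related Work

**Loss Correction.** URM is the forward correction of the logistic loss (Patrini et al., 2017), and it is nonconvex. The backward correction of Natarajan et al. (2013) gives the convex rDPO loss (Chowdhury et al., 2024). Both require optimizing a new objective over the model class.

**Data Cleaning.** Liu and Tao (2016) reweight examples by an estimated ratio of clean to noisy label probabilities. For preferences, Qu et al. (2026) show under idealized conditions that suitable weights recover the clean DPO optimum pointwise, and Cho et al. (2026) correct labels using a posterior.

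The iteration we analyze is not new. It uses the Liu–Tao weights at the current model and is an EM algorithm (Dempster et al., 1977). General contraction results for EM are local and assume curvature in the parameters (Balakrishnan et al., 2017). We prove global convergence on arbitrary classes and show that no cleaning rule tolerates more noise. A related factor of two appears for projected gradient descent on nonconvex sets (Oymak et al., 2018).

**Lower Bounds.** Long and Servedio (2010) show that random flips defeat convex potential boosters. Their result does not cover arbitrary adaptive changes to the data. Kalai and Servedio (2005) limit black-box boosting under noise, where the black box is only a weak learner. Ours is an exact optimizer, as in the online learning lower bound of Hazan and Koren (2016). To our knowledge, no sharp noise threshold was known for such a trainer.

## 3 Preliminary

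**RLHF.** A comparison $z=(x,y_1,y_2)$ is drawn from an arbitrary distribution. A reward $r$ has margin $\Delta_r(z)=r(x,y_1)-r(x,y_2)$. The class $\mathcal R$ is a finite list of rewards with margins in $[-M,M]$. It contains the true reward $r^*$, whose margin is $\Delta^*$. The clean label is $+1$ with probability $\sigma(\Delta^*)$ and $-1$ otherwise, where $\sigma$ is the sigmoid. The standard loss is $\ell(u)=-\log\sigma(u)$.

Let $\mathrm{kl}(v,u)=\mathrm{KL}(\mathrm{Ber}(\sigma(v))\,\|\,\mathrm{Ber}(\sigma(u)))$. We measure a reward $r$ and a $\pm1$-valued predictor $\hat s$ by

$$\mathcal K(r)=\mathbb E\,\mathrm{kl}(\Delta^*,\Delta_r),\qquad \mathrm{ex}(\hat s)=\mathbb E\big[\,|\tanh(\Delta^*/2)|\,\mathbf 1\{\hat s\ne\operatorname{sign}\Delta^*\}\big].$$

The second quantity is the excess error in predicting clean labels. Pinsker's inequality gives $\mathrm{ex}(\operatorname{sign}\Delta_r)\le\sqrt{2\mathcal K(r)}$. *Accuracy* always refers to clean labels. We write $\iota=\log(4|\mathcal R|/\delta)$.

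**DPO.** A policy $\pi$ has the implicit reward $\beta\log(\pi/\pi_{\rm ref})$. DPO applies $\ell$ to its margin.

**Noisy Preference Model.** We observe $n$ independent examples $(z_i,Y_i)$, with each label flipped independently with known probability $\eta\in(0,\frac12)$. Put $a=\eta/(1-\eta)$ and $b=1-2\eta$. A true margin $v$ produces labels with mean $b\tanh(v/2)$ and log-odds $h(v)$, where

$$h(v)=\log\frac{e^v+a}{1+ae^v},\qquad h'(v)=\frac{b}{1+(1-b^2)\sinh^2(v/2)}.\tag{1}$$

Wang et al. (2026) invert $h$ and obtain the loss $\mathcal L_{\rm URM}(u)=-\log\frac{e^u+a}{e^u+1}$. Solving $h'(M)=\frac12$ for $\eta$ gives

$$\eta_{\rm rec}(M)=\frac{1}{2\big(1+S+\sqrt{1+S+S^2}\big)},\qquad S=\sinh^2(M/2).\tag{2}$$

Thus $\eta<\eta_{\rm rec}(M)$ exactly when $h'>\frac12$ on $[-M,M]$. For large $M$, $\eta_{\rm rec}(M)\sim e^{-M}$.

**Data Cleaning.** The *standard trainer* takes finitely many comparisons $z_j$, labels $s_j=\pm1$ and weights $w_j\ge0$. It returns the first reward in $\mathcal R$ that minimizes $\sum_jw_j\,\ell(s_j\Delta_r(z_j))$.

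**Definition 3.1.** A *cleaning method* receives $\eta$, $M$ and the noisy sample. It accesses $\mathcal R$ only through adaptive *calls*. Each call either runs the trainer on a dataset of the method's choice or reads one member of $\mathcal R$ by its index. The method may use randomness and unlimited computation, and may output any predictor.

The datasets may contain comparisons outside the sample. The definition therefore covers filtering, reweighting, label smoothing, relabeling, synthetic data, distillation and ensembling.

## 4 Unbiased Alignment by Data Cleaning

We treat the two sides of the threshold in turn, and then vary the model. All proofs are in Appendix A.

### 4.1 Reward Model Learning Below the Threshold

The URM loss is a concave function of the standard loss:

$$\mathcal L_{\rm URM}=\varphi\circ\ell,\qquad \varphi(s)=-\log\big(a+(1-a)e^{-s}\big).$$

Its gradient is the standard gradient times the weight $w(u)=\varphi'(\ell(u))=(1-a)e^u/(e^u+a)$. Freezing this weight gives a cleaning method. Start from any $r_0\in\mathcal R$ and repeat

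$$r_{k+1}\in\arg\min_{r\in\mathcal R}\ \frac1n\sum_{i=1}^n w\big(Y_i\Delta_{r_k}(z_i)\big)\,\ell\big(Y_i\Delta_r(z_i)\big).\tag{3}$$

Suppose the current margin is $u$ and the true margin is $v$. The reweighted labels have log-odds $u+h(v)-h(u)$, so they move roughly a fraction $h'$ of the way from $u$ to $v$. An arbitrary class may contain no model in between. The trainer then prefers $v$ only if the labels move more than about halfway. The next lemma shows that this local condition suffices at all distances.

**Lemma 4.1.** *Let $\gamma=1-\eta/\eta_{\rm rec}(M)>0$, let $u,v\in[-M,M]$, and let $Y$ be the noisy label of a comparison with true margin $v$. Then $w(u)\ge\frac38$ and*

$$G(u,v):=\mathbb E\big[w(Yu)\big(\ell(Yu)-\ell(Yv)\big)\big]\ \ge\ \tfrac{3\gamma}{16}\,\mathrm{kl}(v,u).$$

**Theorem 4.2.** *Let $\gamma=1-\eta/\eta_{\rm rec}(M)>0$, and solve each problem (3) to additive error $\xi\ge0$. For a universal constant $C$, with probability at least $1-\delta$, every initialization and every $T$ satisfy*

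$$\mathcal K(r_T)\le C\left(Me^{-\gamma T/8}+\frac{(1+M)\,\iota}{\gamma^2n}+\frac\xi\gamma\right).$$

For fixed $\eta$ and $M$, the rate $\log|\mathcal R|/n$ is therefore reached after $O(\log n)$ exact calls on one sample.

### 4.2 Reward Model Learning Above the Threshold

Call a loss $\psi$ *consistent* if it is twice continuously differentiable, $\psi'<0$, and $\psi'(-u)=e^u\psi'(u)$. The last condition says that the true margin minimizes the expected loss on clean labels. Examples are $\ell$, the exponential loss $e^{-u/2}$ and the Brier loss $\sigma(-u)^2$.

**Theorem 4.3.** *Let $\eta>\eta_{\rm rec}(M)$, and let the trainer use a fixed consistent loss $\psi$. There are $c,\varepsilon_0>0$, depending only on $\eta$, $M$ and $\psi$, such that the following holds for all large $R$. For every cleaning method with at most $R^c$ samples and $R^c$ calls, there is an instance with $|\mathcal R|\le R$ on which its expected excess error is at least $\varepsilon_0$.*

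No cleaning rule therefore has a higher threshold than (3). In the hard instances, the true reward is hidden among models that memorize a few comparisons. With high probability, one of them fits every dataset the method constructs at least as well as the truth does.

**The Chance Threshold.** Define

$$\eta_{\rm ch}(M)=\frac12-\frac{\log\cosh(M/2)}{M\tanh(M/2)}.\tag{4}$$

This is less than $1/4$ for every $M>0$.

**Theorem 4.4.** *Consider the standard trainer.*

*(i) If $\eta>\eta_{\rm ch}(M)$, there is $c>0$ such that every cleaning method with at most $R^c$ samples and calls has expected accuracy at most $\frac12+o(1)$, as $R\to\infty$, on some instance with $|\mathcal R|\le R$. On that instance $r^*$ has accuracy $\sigma(M)$.*

*(ii) If $\eta<\eta_{\rm ch}(M)$, let $\hat r$ be the result of one call on the unmodified sample, and predict a random sign with mean $\Delta_{\hat r}/M$. With probability at least $1-\delta$, the accuracy is at least*

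$$\frac12+\frac{2(\eta_{\rm ch}(M)-\eta)}{M}\,\mathbb E\tanh^2(\Delta^*/2)-3\sqrt{\iota/n}.$$

These barriers are not statistical, as the standard maximum likelihood bound (Zhang, 2006) shows.

**Proposition 4.5.** *For every $\eta<\frac12$ and every $M$, with probability at least $1-\delta$, any minimizer of the empirical URM loss over $\mathcal R$ has excess error at most $(2/b)\sqrt{2\iota/n}$.*

### 4.3 Direct Preference Optimization

**Corollary 4.6.** *Fix $\beta$ and keep the reference policy unchanged across calls. Consider finite policy classes that have implicit margins in $[-M,M]$ and contain $\pi^*\propto\pi_{\rm ref}\,e^{r^*/\beta}$. Theorems 4.2–4.4 hold for the DPO trainer, and Proposition 4.5 holds for the UDPO loss. Errors are measured on implicit margins.*

### 4.4 Further Theoretical Analysis

**Shrinkage.** The hard classes above are not closed under multiplying a reward by a small constant. A reward model with a free linear head is closed under this operation, and lowering $\beta$ in DPO has the same effect. This freedom removes the thresholds, by functional gradient boosting (Friedman, 2001).

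**Proposition 4.7.** *Suppose the standard trainer searches over $\{\lambda r:r\in\mathcal R,\ 0\le\lambda\le1\}$. For every $\eta<\frac12$, a cleaning method outputs a margin predictor $F$ with $\mathbb E\,\mathrm{kl}(\Delta^*,F)\le\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(M,1/b,1/\varepsilon)$ calls and $\iota\cdot\mathrm{poly}(M,1/b,1/\varepsilon)$ samples.*

**Convex Losses.** This cost grows with $M$, whereas the cost in Proposition 4.5 does not. Consider the *convex trainer*, which lets the method choose an arbitrary convex loss $\mathbb R\to\mathbb R$ for each example in each call. It can use the logistic loss at any temperature and with any offset, as well as the rDPO, squared and hinge losses.

**Theorem 4.8.** *Fix any $\eta\in(0,\frac12)$ and let $M\to\infty$. Every method with at most $M^{1/10}$ samples and calls to the convex trainer has expected accuracy at most $\frac12+o(1)$ on some instance with $\log|\mathcal R|=O(\log^2M)$ and $1\le|\Delta^*|\le M$.*

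On these instances, one URM minimization reaches excess error $\varepsilon$ from $O(\varepsilon^{-2}\log^2M)$ samples. For very wide reward ranges, the nonconvexity of URM is therefore essential in the black-box model.

**Instance-Dependent Noise.** Wang et al. (2026) emphasize downward compatibility, meaning that a method keeps working when the data are cleaner than assumed. For instance-dependent noise, cleaning methods lack this property at every noise level.

**Proposition 4.9.** *Fix any $\eta\in(0,\frac12)$ and $M>0$. If the flip rate may be an unknown function of the prompt with values in $[0,\eta]$, the conclusion of Theorem 4.3 holds for the standard trainer.*

## 5 Conclusion

With a fixed logistic trainer and a known uniform flip rate, data cleaning recovers every bounded Bradley–Terry reward class below $\eta_{\rm rec}(M)$. Above this rate, it needs resources polynomial in the size of the class in the worst case. The weights in the URM gradient attain the threshold, and minimizing URM itself goes beyond it. We do not treat noise rates exactly at the thresholds. It remains open whether the same thresholds occur for an explicit class whose standard training problem is solvable in polynomial time.

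## Impact Statement

This work is theoretical. Its guarantees assume a correctly specified reward class and independent label flips, and do not cover systematic annotator bias.

## A Proofs

### Proof of Lemma 4.1

Put $s=\tanh(u/2)$, $t=\tanh(v/2)$ and $\tau_\theta=s+\theta(t-s)$. Then

$$w_\pm:=w(\pm u)=\frac{b(1\pm s)}{1\pm bs},\qquad h'(u)=\frac{b(1-s^2)}{1-b^2s^2}.$$

For $\eta\le\eta_{\rm rec}(M)$ we have $b\ge h'(u)\ge\frac12$. If $s\ge0$, then $w_+\ge b$ and $w_-=h'(u)\frac{1+bs}{1+s}\ge\frac12\cdot\frac34$. By symmetry, $w\ge\frac38$ on $[-M,M]$. The second claim is trivial when $u=v$, so assume $u\ne v$.

*Step 1: an identity.* By definition,

$$2G=w_+(1+bt)\log\frac{1+t}{1+s}+w_-(1-bt)\log\frac{1-t}{1-s}.$$

For each $\theta$ we have $w_\pm(1\pm bt)=b\,[\,1\pm\tau_\theta\pm(w_\pm-\theta)(t-s)\,]$. Also $\log\frac{1\pm t}{1\pm s}=\pm(t-s)\int_0^1\frac{d\theta}{1\pm\tau_\theta}$. Substituting gives

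$$G=\frac b2(t-s)^2\,\Phi(w_+,w_-),\qquad \Phi(w_+,w_-)=\int_0^1\left[\frac{w_+-\theta}{1+\tau_\theta}+\frac{w_--\theta}{1-\tau_\theta}\right]d\theta.\tag{5}$$

For fixed $u$ and $v$, the function $\Phi$ is affine and increasing in each argument. Taking $b=1$ shows that $\frac12(t-s)^2\Phi(1,1)=\mathrm{kl}(v,u)$.

*Step 2: $\Phi(w_+,w_-)\ge0$ when $\eta=\eta_{\rm rec}(M)$.* Since $G(-u,-v)=G(u,v)$, two cases suffice.

Suppose first that $|v|\le u$, so that $\tau_\theta\le s$. Write

$$\Phi=\int_0^1\frac{1-2\theta}{1-\tau_\theta^2}\,d\theta+\Big(w_+-\frac12\Big)\int_0^1\frac{d\theta}{1+\tau_\theta}+\Big(w_--\frac12\Big)\int_0^1\frac{d\theta}{1-\tau_\theta}.$$

For $\theta\le\frac12$ we have $\tau_\theta^2-\tau_{1-\theta}^2=(1-2\theta)(s^2-t^2)\ge0$. Pairing $\theta$ with $1-\theta$ shows that the first term is nonnegative. Recall that $w_+\ge\frac12$. If also $w_-\ge\frac12$, we are done. Otherwise the last two terms sum to at least

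$$\frac{w_+-\frac12}{1+s}+\frac{w_--\frac12}{1-s}=\frac{2h'(u)-1}{1-s^2}\ge0.$$

Suppose next that $v>|u|$. Put $\alpha_\pm=w_\pm(1\pm bt)/2$ and $m=(u+v)/2>0$. Since $h'\ge\frac12$,

$$\zeta:=\log(\alpha_+/\alpha_-)=u+h(v)-h(u)\ge m.$$

The derivative of $\alpha_+\ell(x)+\alpha_-\ell(-x)$ is $(\alpha_++\alpha_-)(\sigma(x)-\sigma(\zeta))$. Hence

$$G=(\alpha_++\alpha_-)\int_u^v\big(\sigma(\zeta)-\sigma(x)\big)\,dx.$$

For $x\ge0$ we have $\sigma'(m+x)\le\sigma'(m-x)$, so $\sigma(m+x)+\sigma(m-x)\le2\sigma(m)\le2\sigma(\zeta)$. Thus $G\ge0$, and (5) gives $\Phi\ge0$.

*Step 3: below the threshold.* Each weight has the form $w=cp/(1+cp)$, with $c=b/\eta$ and $p=\sigma(\pm u)$. Let $c_0$ and $w^0$ be the corresponding values at $\eta_{\rm rec}(M)$. Then $c_0/c\le1-\gamma$, and

$$\frac{1-w}{1-w^0}=1-\Big(1-\frac{c_0}c\Big)w\le1-\mu,\qquad\mu=\frac{3\gamma}8.$$

Thus $w_\pm\ge\mu+(1-\mu)w^0_\pm$. By Step 2,

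$$\Phi(w_+,w_-)\ge\mu\,\Phi(1,1)+(1-\mu)\,\Phi(w_+^0,w_-^0)\ge\mu\,\Phi(1,1).$$

Now (5) gives $G\ge b\mu\,\mathrm{kl}(v,u)$, and $b\ge\frac12$. ∎

### Proof of Theorem 4.2

For $r\in\mathcal R$, define the random variables

$$D_r=\ell(Y\Delta_r)-\ell(Y\Delta^*),\qquad g_r=w(Y\Delta_r)D_r,\qquad e_r=\mathcal L_{\rm URM}(Y\Delta_r)-\mathcal L_{\rm URM}(Y\Delta^*).$$

Write $\hat g_r$ and $\hat e_r$ for sample means. Since $0\le\varphi'\le1$ and $\ell(-M)-\ell(M)=M$, we have $|g_r|,|e_r|\le|D_r|\le M$.

*Means.* Lemma 4.1 gives $\mathbb Eg_r\ge\frac{3\gamma}{16}\mathcal K(r)$. The conditional mean of $e_r$ is the KL divergence between the two noisy label laws. View this divergence and $\mathrm{kl}(v,u)$ as functions of $\sigma(v)$. Both vanish to first order at $v=u$, and the ratio of their second derivatives is $bh'(v)\in[\frac14,1]$. Hence $\mathcal K(r)/4\le\mathbb Ee_r\le\mathcal K(r)$.

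*Variances.* The noisy probability of a label $y$ is $b\,\sigma(y\Delta^*)/w(y\Delta^*)$, which is at most $\frac83$ times its clean probability. Under clean labels, $D_r+e^{-D_r}-1$ has mean $\mathcal K(r)$. Moreover $x+e^{-x}-1\ge x^2/(2+|x|)$ for all real $x$. This is immediate for $x\le0$, and for $x>0$ it is equivalent to $\tanh(x/2)\le x/2$. Therefore $\mathbb ED_r^2\le\frac83(2+M)\mathcal K(r)$.

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, for every $r$, both $\hat g_r$ and $\hat e_r$ are within $\frac\gamma{32}\mathcal K(r)+\varepsilon_n$ of their means, where $\varepsilon_n=O((1+M)\iota/(\gamma n))$. On this event,

$$\tfrac18\mathcal K(r)-\varepsilon_n\le\hat e_r\le\tfrac54\mathcal K(r)+\varepsilon_n,\qquad \hat g_r\ge\tfrac{5\gamma}{32}\mathcal K(r)-\varepsilon_n\ge\tfrac\gamma8\hat e_r-2\varepsilon_n.$$

*Descent.* By concavity of $\varphi$, the difference $\hat e_{r_{k+1}}-\hat e_{r_k}$ is at most the change in objective (3) from $r_k$ to $r_{k+1}$. Since $r^*$ is feasible, that change is at most $-\hat g_{r_k}+\xi$. Thus

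$$\hat e_{r_{k+1}}\le(1-\gamma/8)\,\hat e_{r_k}+2\varepsilon_n+\xi.$$

Iterate from $\hat e_{r_0}\le M$, and use $\mathcal K(r_T)\le8(\hat e_{r_T}+\varepsilon_n)$. ∎

### Three lemmas for the lower bounds

Write $X^+$ and $X^-$ for positive and negative parts. For $A\ge1$ and $0<\kappa\le1$, call a random variable $X$ *$(A,\kappa)$-masked* if

$$\mathbb E\min(X^-,A\lambda)\ge(1+\kappa)\,\mathbb E\min(X^+,\lambda)\quad\text{for all }\lambda>0.$$

**Lemma A.1.** *Let $X_1,\dots,X_N$ be independent and $(A,\kappa)$-masked. Let $d$ be a positive integer and $c_1=\kappa^2/(192A)$. With probability at least $1-3e^{-c_1d}$, some set $I$ with $|I|\le d$ satisfies $\sum_{i\notin I}X_i\le0$.*

*Proof.* Let $\lambda\ge0$ be minimal with $\sum_i\Pr(X_i>\lambda)\le d/6$, and put $I=\{i:X_i>\lambda\}$. By Chernoff's bound, $|I|\le d$ except with probability $2^{-d}$. If $\lambda=0$, we are done.

Otherwise $\sum_i\Pr(X_i\ge\lambda)\ge d/6$. Put $U=\sum_i\min(X_i^+,\lambda)$ and $W=\sum_i\min(X_i^-,A\lambda)$. Then

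$$\sum_{i\notin I}X_i\le U-W,\qquad\mathbb EU\ge\lambda d/6,\qquad\mathbb EW\ge(1+\kappa)\mathbb EU.$$

Two more Chernoff bounds give

$$U\le(1+\kappa/2)\mathbb EU\le(1-\kappa/4)\mathbb EW\le W,$$

except with probability $e^{-\kappa^2d/72}+e^{-c_1d}$. ∎

**The random instance.** There are $N$ equally likely prompts, each with two responses. We identify a reward with its margin function $f:[N]\to\mathbb R$. The loss of any dataset has the form $\sum_xL_x(f(x))$.

Draw the true margins $f^*(x)$ independently from a discrete law $\nu$. The label law at $x$ depends only on $f^*(x)$. Let $\nu_\pm$ be the posterior of a margin given one label $\pm1$. Assume that $V=\operatorname{supp}\nu\cap[-M,M]$ is finite.

Fix $u\in[-M,M]$ and $\theta\in[0,1)$. A family $\mathcal G$ of functions $[N]\to V\cup\{u\}$ is a *$(d,\theta)$-decoy family* if the following holds. For every set $I$ with $|I|\le d$ and every assignment $I\to V$, some distribution on $\mathcal G$ is supported on extensions of that assignment and has $\Pr(g(x)\ne u)\le\theta$ for each $x\notin I$.

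The class lists $\mathcal G$ first, followed by $N$ slots. A uniformly random slot $J$ holds $f^*$, and the others hold the constant $u$. The instance is *valid* if $|f^*|\le M$ everywhere. For a per-prompt loss $L$, put

$$\bar L=(1-\theta)L(u)+\theta\max_{V\cup\{u\}}L.$$

**Lemma A.2.** *Suppose that $\bar L-L(v)$ is $(A,\kappa)$-masked for every per-prompt loss $L$ that the trainer accepts, with $v$ drawn from any of $\nu,\nu_+,\nu_-$. Consider a method with $n$ samples and $T$ calls. There is a predictor $\tilde s$, depending only on the sample and the method's coins, such that the instance is valid and the method outputs $\tilde s$, except with probability*

$$N\nu(|v|>M)+\frac{n^2+T}{N}+3Te^{-c_1d}.$$

*Proof.* Define an ideal run with the same sample and coins, in which slot $J$ also holds the constant $u$. Let $\tilde s$ be its output. This run is independent of $J$, so it reads or receives slot $J$ with probability at most $T/N$.

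The sampled prompts are distinct except with probability $n^2/N$. Condition on such a sample and on the coins. All datasets in the ideal run are now fixed, and the values $f^*(x)$ are independent with laws among $\nu,\nu_+,\nu_-$.

For each dataset, apply Lemma A.1 to $X_x=\bar L_x-L_x(f^*(x))$. Suppose that the resulting set $I$ exists and the instance is valid. A random decoy that agrees with $f^*$ on $I$ has expected loss at most

$$\sum_{x\in I}L_x(f^*(x))+\sum_{x\notin I}\bar L_x\le\sum_xL_x(f^*(x)).$$

Some decoy is therefore at least as good as $f^*$, and it comes earlier in the list. Outside the stated failure events, slot $J$ is never read and is the first minimizer in neither list. By induction on the calls, the two runs coincide. ∎

At an unsampled prompt, $f^*(x)$ has law $\nu$ and is independent of $\tilde s$. With $t=\tanh(v/2)$, the predictor $\tilde s$ therefore satisfies the following at such a prompt.

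- Its expected excess error is at least $\min(\mathbb E_\nu t^+,\mathbb E_\nu t^-)$.
- Its expected accuracy is $\frac12$ if $\nu$ is symmetric.

**Lemma A.3.** *Let the trainer use a fixed decreasing loss $\psi$, and let $\nu$ have finite support in $[-M,M]$. Suppose that*

$$\mathbb E_{v\sim\nu'}\,\psi(sv)>\psi(su)\quad\text{for all }s=\pm1\text{ and }\nu'\in\{\nu,\nu_+,\nu_-\}.\tag{6}$$

*Then there is $c>0$ such that, for large $R$, the instance can be built with $|\mathcal R|\le R$ so that both $n/N$ and the failure probability in Lemma A.2 are $o(1)$ whenever $n,T\le R^c$.*

*Proof.* Let $g_0$ be the smallest gap in (6) and $B=\psi(-M)-\psi(M)$. Take $\theta=\kappa=g_0/(2B)\le\frac12$ and $A=2/\kappa$.

Up to a constant, a per-prompt loss is $L(v)=\omega_+\psi(v)+\omega_-\psi(-v)$ with $\omega_\pm\ge0$. The zero loss is trivially masked, and masking is invariant under positive scaling. So assume $\omega_++\omega_-=1$. Then $X=\bar L-L(v)$ satisfies $|X|\le B$ and $\mathbb EX\le\theta B-g_0=-\kappa B$. Hence

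$$\mathbb EX^-\ge\mathbb EX^++\kappa B\ge(1+\kappa)\mathbb EX^+.$$

This gives the masking inequality when $A\lambda\ge B$. When $A\lambda<B$, we have $\mathbb E\min(X^-,A\lambda)\ge(A\lambda/B)\,\mathbb EX^-\ge2\lambda$, which also suffices.

Take $N=2^d$ and draw $m$ decoys independently. Each coordinate is independently uniform on $V$ with probability $\theta/4$, and equals $u$ otherwise. Fix $I$, an assignment on $I$, and $x\notin I$. A decoy extends the assignment with probability $P\ge(\theta/(4|V|))^d$. Except with probability $2e^{-mP\theta/12}$, at least $mP/2$ decoys extend it, and at most $mP\theta/2$ of those differ from $u$ at $x$.

There are $e^{O(d^2)}$ such choices. A $(d,\theta)$-decoy family of size $m=e^{O(d)}$ therefore exists. Finally, take $d$ to be a small constant multiple of $\log R$, and take $c$ small enough. ∎

### Proof of Theorem 4.3

Since $h'(M)<\frac12$, we can choose $u\in(0,M)$ with $h'(u)<\frac12$. Let $q_y(v)$ be the probability of the noisy label $y$ at margin $v$, and put $\psi_y(v)=\psi(yv)$. Define

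$$k_y=\frac{q_y'(u)}{q_y(u)}+\frac{\psi_y''(u)}{2\psi_y'(u)}.$$

We have $\log(q_+/q_-)=h$, and consistency gives $\log|\psi_+'(v)/\psi_-'(v)|=-v$. Differentiating both identities yields

$$k_+-k_-=h'(u)-\tfrac12<0.$$

Choose $k$ with $k_+<k<k_-$. Let $\nu$ be uniform on the two points $u\pm\epsilon-k\epsilon^2$. As $\epsilon\to0$, Bayes' rule gives

$$\mathbb E_{\nu_y}(v-u)=\Big(\frac{q_y'(u)}{q_y(u)}-k\Big)\epsilon^2+o(\epsilon^2),\qquad\mathbb E_{\nu_y}(v-u)^2=\epsilon^2+o(\epsilon^2).$$

By Taylor's theorem,

$$\mathbb E_{\nu_y}\psi_y(v)-\psi_y(u)=\psi_y'(u)(k_y-k)\epsilon^2+o(\epsilon^2).$$

Since $\psi_+'<0<\psi_-'$, this is positive for both labels when $\epsilon$ is small. Fix such an $\epsilon$ with both points in $(0,M)$. Then move a small positive mass to $-M$. By continuity, both strict inequalities persist.

Because $q_+$ is increasing, $\nu_+$ stochastically dominates $\nu$, which dominates $\nu_-$. Among these three laws, $\nu_y$ therefore gives $\psi_y$ its smallest mean. So (6) holds.

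The law $\nu$ puts mass on both signs, so $\min(\mathbb E_\nu t^+,\mathbb E_\nu t^-)>0$. Call this number $2\varepsilon_0$. By Lemmas A.2 and A.3, the excess error averaged over the random instance is at least $2\varepsilon_0-o(1)$. Some fixed instance attains at least the average. ∎

### Proof of Theorem 4.4

Define

$$b_0(v)=\frac{\log\cosh(v/2)}{(v/2)\tanh(v/2)}=\int_0^1\frac{\tanh(\theta v/2)}{\tanh(v/2)}\,d\theta,$$

so that $b_0(M)=1-2\eta_{\rm ch}(M)$. Concavity of $\tanh$ on $[0,\infty)$ gives $b_0>\frac12$. The integrand increases with $v>0$, because $x(\log\tanh x)'=2x/\sinh 2x$ is decreasing. Hence $b_0$ is increasing on $(0,\infty)$.

Since $\ell(x)=\log2+\log\cosh(x/2)-x/2$, a noisy label at margin $v$ satisfies

$$\mathbb E\,\ell(Yv)-\log2=(b_0(v)-b)\,\tfrac v2\tanh\tfrac v2.\tag{7}$$

(i) Take $u=0$ and $\nu$ uniform on $\{-M,M\}$. By symmetry and (7), $\mathbb E_{\nu_y}\ell(yv)>\ell(0)$ for both labels. Stochastic domination gives (6), as in the preceding proof. Apply Lemmas A.2 and A.3 and the symmetry of $\nu$.

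(ii) By Hoeffding's inequality, with probability at least $1-\delta$,

$$\mathbb E\,\ell(Y\Delta_{\hat r})\le\mathbb E\,\ell(Y\Delta^*)+M\sqrt{2\iota/n}.$$

Put $t=\tanh(\Delta^*/2)$. Use $\ell(x)\ge\log2-x/2$ on the left. On the right, use (7), the monotonicity of $b_0$ and $|\Delta^*/2|\ge|t|$. This gives

$$\tfrac b2\,\mathbb E[t\Delta_{\hat r}]\ge(b-b_0(M))\,\mathbb Et^2-M\sqrt{2\iota/n}.$$

The accuracy is $\frac12+\mathbb E[t\Delta_{\hat r}]/(2M)$. The claim follows from $\frac12<b<1$. ∎

### Proof of Proposition 4.5

Let $q_r(y\mid z)$ be the noisy label law under $r$. The URM loss equals $-\log q_r(Y\mid z)$ up to a constant. Put $H_r=\mathbb E\sum_y(\sqrt{q_r}-\sqrt{q_{r^*}})^2$.

If $r$ is an empirical minimizer, then $\prod_i\sqrt{q_r(Y_i\mid z_i)/q_{r^*}(Y_i\mid z_i)}\ge1$. By Markov's inequality, this event has probability at most $(1-H_r/2)^n$. A union bound gives $H_r\le2\iota/n$ for every minimizer, with probability at least $1-\delta$. Finally,

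$$\mathrm{ex}(\operatorname{sign}\Delta_r)\le2\,\mathbb E|\sigma(\Delta_r)-\sigma(\Delta^*)|=\tfrac2b\,\mathbb E|q_r(1\mid z)-q_{r^*}(1\mid z)|\le\tfrac2b\sqrt{H_r}.\qquad∎$$

### Proof of Corollary 4.6

The implicit rewards of a policy class form a reward class with the same training losses. This transfers the upper bounds.

Conversely, map each reward $r$ in a hard instance to $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$, with $\pi_{\rm ref}$ uniform on the two responses. The implicit margin of $\pi_r$ is $\Delta_r$. This transfers the lower bounds. ∎

### Proof of Proposition 4.7

We may assume $M\ge1$ and $\varepsilon\le1$. Write $\mathcal K(F)=\mathbb E\,\mathrm{kl}(\Delta^*,F)$, and put $\lambda=b\varepsilon/M^2$ and $\tau=b^2\varepsilon^2/(16M^2)$. We maintain a predictor $F$ with values in $[-M,M]$, starting from $F=0$.

Let $g=\frac12(Y-b\tanh(F/2))\in[-1,1]$. The derivative of $\mathcal K$ at $F$ in a direction $\phi$ is $-\mathbb E[g\phi]/b$. The second derivative is at most $M^2/4$ if $|\phi|\le M$. By convexity, $b\,\mathcal K(F)\le\mathbb E[g(\Delta^*-F)]$.

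In each round, draw a fresh sample large enough that the empirical mean $\hat{\mathbb E}[g\phi]$ is within $\tau$ of $\mathbb E[g\phi]$ for $\phi=F$ and for all margins in $\mathcal R$. The same then holds for all shrunken margins.

Give each sampled comparison the labels $\pm1$ with weights $(1\pm g)/2$. The trainer returns a margin function $f$ minimizing $\hat{\mathbb E}[\log\cosh(f/2)-gf/2]$. Comparing with $\lambda\Delta^*$ gives

$$\hat{\mathbb E}[gf]\ge\lambda\hat{\mathbb E}[g\Delta^*]-\lambda^2M^2/4.$$

If $\mathcal K(F)>\varepsilon$, then $\mathbb E[g\Delta^*]\ge b\varepsilon/2$ or $\mathbb E[-gF]\ge b\varepsilon/2$. In either case, some $\phi\in\{f,-F\}$ has $\hat{\mathbb E}[g\phi]\ge3\tau$. Stop if there is no such $\phi$.

Otherwise $\mathbb E[g\phi]\ge2\tau$. Replace $F$ by $F+4\tau\phi/M^2$, clipped to $[-M,M]$. The step lowers $\mathcal K$ by at least $6\tau^2/M^2$, and clipping cannot raise it. Since $\mathcal K(0)\le\log2$, there are $O(M^2/\tau^2)$ rounds. Hoeffding's inequality and a union bound over the rounds give the sample size. ∎

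### Proof of Theorem 4.8

Put $A=4/a^2$, $u=0$ and $\theta=0$. For each integer $j\ge0$, let $\nu$ give each of $\pm A^j$ a mass proportional to $A^{-j/2}$. Then $\nu(|v|>M)\le M^{-1/2}$.

Noisy label probabilities lie in $[\eta,1-\eta]$. Hence every $\nu'\in\{\nu,\nu_+,\nu_-\}$ satisfies $\nu'(-Av)\ge aA^{-1/2}\nu'(v)$.

A per-prompt loss $L$ is convex, so $X(v)=L(0)-L(v)$ is concave and vanishes at $0$. It follows that $X(-Av)\le-AX(v)$. The map $v\mapsto-Av$ is injective, so

$$\mathbb E_{\nu'}\min(X^-,A\lambda)\ge\sum_v\nu'(-Av)\,A\min(X(v)^+,\lambda)\ge2\,\mathbb E_{\nu'}\min(X^+,\lambda).$$

Thus $X$ is $(A,1)$-masked.

Take $N=\lfloor M^{1/4}\rfloor$ and $d=\lceil192A\log M\rceil$. Let $\mathcal G$ contain all functions into $V\cup\{0\}$ with at most $d$ nonzero values. This is a $(d,0)$-decoy family of size at most $(N|V|+1)^d$. Since $|V|=O(\log M)$, we have $\log|\mathcal R|=O(\log^2M)$.

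For $n,T\le M^{1/10}$, both $n/N$ and the failure probability in Lemma A.2 are $o(1)$. Since $\nu$ is symmetric, the accuracy averaged over valid instances is at most $\frac12+o(1)$. ∎

### Proof of Proposition 4.9

Let $\nu$ be uniform on $\{h(M),M\}$, and note that $0<h(M)<M$. Flip labels at rate $\eta$ where the margin is $M$, and at rate $0$ elsewhere. Both margins then give labels with log-odds $h(M)$, so $\nu_+=\nu_-=\nu$.

Let $u$ be the midpoint of the two margins. Strict convexity of $\ell$ gives (6). By continuity, (6) persists after a small positive mass is moved to $-M$. Conclude with Lemmas A.2 and A.3, as in the proof of Theorem 4.3. ∎
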